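# Optimal Gradient Coresets for Training General Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-matching methods replace a training set by a weighted subset whose gradient is close to the full gradient at every parameter value. For general models it has not been known how small such a subset can be. We determine its worst-case size, up to logarithmic factors, for arbitrary convex losses. We assume that the *total* loss is $L$-smooth and assume nothing about individual examples beyond convexity. With $d$ parameters, gradient error $\epsilon LR$ on a ball of radius $R$ takes
$$\tilde\Theta\big(\min\{d/\epsilon^4,\ d^{3/2}/\epsilon^2\}\big)$$
examples, however large the data set is. The lower bound holds whenever $d\gtrsim\log(1/\epsilon)$. The subset is found from one gradient and polylogarithmically many loss values per example. For strongly convex objectives with condition number $\kappa$, we also show that $\tilde\Theta(d\kappa)$ examples are necessary and sufficient to preserve the minimizer and the conditioning around it. On such a subset, gradient descent has the same linear rate as on the full data, up to a constant factor.

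## 1. Introduction

The cost of an epoch of training grows with the number of examples, so it is natural to ask how many of them are needed. Consider minimizing
$$f(w)=\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d,$$
where $f_i$ is the convex loss of example $i$. For weights $\gamma\ge0$, write $f_\gamma=\sum_i\gamma_if_i$. Mirzasoleiman, Bilmes and Leskovec (2020) proposed to look for the sparsest $\gamma$ for which
$$\max_{w\in\mathcal W}\|\nabla f_\gamma(w)-\nabla f(w)\| \tag{1}$$
is small on the parameter domain $\mathcal W$. Such a *gradient coreset* is chosen once and can then be given to any first-order optimizer.

Their method, CRAIG, bounds (1) by a facility location cost: the total distance, in gradient space, from each example to its nearest selected neighbor. They give no bound on the size of the subset, and note that nearly all the data might be needed. The facility location bound can indeed be vacuous. Take $n=e^{cd}$ random unit vectors $a_i$ and $f_i(w)=\frac d{2n}\langle a_i,w\rangle^2$. On the unit ball $\|\nabla f\|\le2$, yet every subset with at most half the examples has cost at least $d/4$.

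For least squares, spectral sparsification gives much smaller subsets. Three obstacles stand in the way of a similar theorem for general losses. First, there is no data matrix from which to compute leverage scores. Second, an example may be flat near the current parameters and steep in a small region that we cannot locate. Third, the guarantee must hold at exponentially many well-separated parameter values, so a union bound wastes a factor of $d$.

We introduce *Coresets from Perturbed Evaluations* (COPE). It scores each example by how much its loss rises above its tangent plane under Gaussian perturbations of the parameters. By convexity, a steep region lifts the loss on an entire half-space, so the perturbations detect it. The same score controls how many different behaviors the example can show across $\mathcal W$.

Our main result concerns (1) on a ball of radius $R$ when $f$ is $L$-smooth. The number of examples needed for error $\epsilon LR$ is, in the worst case,
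$$\tilde\Theta\Big(d+\tau\min\{\epsilon^{-4},\ \sqrt d\,\epsilon^{-2}\}\Big) \tag{2}$$
(Theorems 2 and 5). Here $\tau\le d$ is an effective rank of the Hessian. Near-linear size in $d$ therefore extends from quadratics to all convex losses, but the $d/\epsilon^2$ law of spectral sparsification does not.

We also analyze training on the subset. A coreset of size $\tilde O(d\kappa)$ can preserve the minimizer exactly and the rate of gradient descent up to a constant (Theorem 3). The factor $\kappa$ is necessary for preserving the conditioning (Theorem 6).

## 2. Related Work

Gradient matching has been developed mainly by reselecting the subset during training (Killamsetty et al., 2021). Huang et al. (2021) build coresets for a neighborhood of the current iterate when every example is smooth. Uniform convergence of gradients under random sampling has been studied under per-example tail and regularity assumptions (Mei et al., 2018), and without dimension dependence for linear models (Foster et al., 2018). For general convex losses, uniform sampling can need $\Omega(d)$ examples (Feldman, 2016). These bounds depend on per-example constants, which smoothness of the sum does not usefully control. Purely multiplicative coresets can need nearly all the data, even for logistic regression (Munteanu et al., 2018).

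Sums of positive semidefinite quadratic forms have sparsifiers with $O(d/\epsilon^2)$ terms (Batson et al., 2012; de Carli Silva et al., 2016). Friedland (2026) sparsifies such sums while preserving exact linear equations.

The closest work is that of Jambulapati, Lee, Liu and Sidford. They sparsify sums of norms and, when the sum is uniformly smooth, sums of squared norms (2023). They also treat generalized linear models under growth conditions (2024). Their guarantees are multiplicative and concern function values. For squared norms with a smooth sum, such a guarantee gives a gradient bound with $\epsilon^{-4}$ dependence by finite differences. Our losses need no homogeneity, symmetry or linear structure. To our knowledge, the $\sqrt d\,\epsilon^{-2}$ branch of (2) and the matching lower bounds are also new.

Several of our tools come from this literature.

- Scoring terms at random points and then chaining with a dual Sudakov bound follows Jambulapati et al. (2023).
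- Entropy methods and repeated halving go back to Bourgain et al. (1989) and Talagrand (1990).
- Our rounding step is a version of the walk of Lovett and Meka (2015).
- Our lower bounds use separated bumps, as in Feldman (2016), and many blocks of logarithmic dimension, as in Li et al. (2021).

The main additions are a multiscale score that works through sublevel sets of the convex conjugates, an interpolation bound for increments of gradients, and the hard instances.

## 3. Coresets from Perturbed Evaluations (COPE)

We first define the quantity that governs the coreset size. We then give the algorithm and its error for a given budget. Throughout, the $f_i:\mathbb R^d\to\mathbb R$ are convex and differentiable, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$.

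### 3.1 Curvature under Gaussian Perturbations

Fix an *anchor* $w_0$ and subtract the tangent planes there:
$$D_i(u)=f_i(w_0+u)-f_i(w_0)-\langle\nabla f_i(w_0),u\rangle\ge0 .$$
Let $D=\sum_iD_i$ and $D_\gamma=\sum_i\gamma_iD_i$. Let $\Phi>0$ be any number such that
$$\mathbb E\,D(\sigma g)\le\Phi\sigma^2/2\qquad\text{for all }\sigma>0 .$$
For a quadratic, $\Phi$ can be taken to be the trace of the Hessian.

If $f$ is $L$-smooth, we write $\Phi=\tau L$ with $1\le\tau\le d$. The choice $\tau=d$ is always valid. For logistic regression, one may take $\tau$ to be the stable rank of the data matrix.

Fix radii $0<r\le R$ and write $[u]=\max\{\|u\|,r\}$. Our errors scale with $[u]$, and the size depends on $R/r$ only through logarithms.

### 3.2 The COPE Algorithm

Each round selects the lowest-scoring examples and randomly moves weight among them until many weights vanish. The gradient at the anchor never changes.

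> **Algorithm 1 (COPE).**
> **Input:** losses $f_i$, anchor $w_0$, radii $r\le R$, budget $m_*\ge16(d+1)$.
> **Output:** weights $\gamma\ge0$.
>
> Set $\gamma=(1,\dots,1)$. For $m=n,\frac78n,(\frac78)^2n,\dots$, as long as $m>m_*$, run the following round if $|\operatorname{supp}\gamma|>7m/8$.
>
> 1. Let $\ell=\log(mR/r)$, $k=\lceil C\ell\rceil$ and $R_m=Rm^{11}$. Let $\Sigma$ be the set of powers of two in $[r/m,\,16R_m]$.
> 2. Draw standard Gaussian vectors $g_1,\dots,g_k$. For $i\in\operatorname{supp}\gamma$, set $s_i=\gamma_i\sum_{\sigma\in\Sigma}\sum_{j\le k}D_i(\sigma g_j)/\sigma^2$.
> 3. Let $I$ consist of the $\lceil m/2\rceil$ indices in $\operatorname{supp}\gamma$ with the smallest scores.
> 4. Use Lemma 7 to draw $x\in[-1,1]^I$ with $\sum_ix_i=0$ and $\sum_ix_i\gamma_i\nabla f_i(w_0)=0$.
> 5. Replace $\gamma_i$ by $(1+x_i)\gamma_i$ for $i\in I$.

The algorithm does not need to know $L$ or $\Phi$. A successful run uses $n$ gradients and $O(n\log^2(nR/r))$ loss values. Step 4 takes polynomially many arithmetic operations and evaluates no losses.

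### 3.3 Estimation Error for a Given Budget

Write $\ell_*=\log(m_*R/r)$. Our first guarantee does not use smoothness.

**Theorem 1.** *Let $\alpha,\eta\in(0,1]$ and $\beta>0$, and suppose that*
$$m_*\ge C\Big(d+\frac{\Phi\,\ell_*^{10}}{\alpha\beta\eta}\Big).$$
*With probability at least $0.9$, COPE returns at most $m_*$ nonzero weights, $\nabla f_\gamma(w_0)=\nabla f(w_0)$, and*
$$|D_\gamma(u)-D(u)|\le\eta\,D\big((1+\alpha)u\big)+\beta[u]^2\qquad\text{for all }\|u\|\le4R .$$

**Theorem 2.** *Let $f$ be $L$-smooth and $\epsilon\in(0,1)$, and suppose that*
$$m_*\ge C\Big(d+\tau\,\ell_*^{10}\min\{\epsilon^{-4},\ \sqrt d\,\epsilon^{-2}\}\Big).$$
*With probability at least $0.9$, COPE returns at most $m_*$ nonzero weights, and*
$$\|\nabla f_\gamma(w)-\nabla f(w)\|\le\epsilon L\max\{\|w-w_0\|,r\}\qquad\text{for all }\|w-w_0\|\le R .$$

Proofs are given in the Appendix. Taking $r=R$ gives the upper bound in (2).

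The additive $d$ comes only from the constraints in Step 4. Suppose we may instead add the linear term $\langle\nabla f(w_0)-\nabla f_\gamma(w_0),w\rangle$ to $f_\gamma$. Then the $d$ gradient constraints can be dropped, and $\tilde O(\tau/\epsilon^4)$ examples suffice in every dimension.

Smoothness on $\mathcal W$ alone would not be enough. Take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$, and let $f_i(w)=(\langle a_i,w\rangle-0.9)_+^2$. In the unit ball these losses have disjoint supports, so their sum is $2$-smooth there. Omitting any $f_i$ causes gradient error $0.2$ at $a_i$.

### 3.4 Application to Non-convex Models

Theorem 2 is false for arbitrary non-convex losses, as exponentially many disjoint bumps show. It does extend to differences of convex functions. Suppose that $f_i=p_i-q_i$, where $p_i,q_i$ are convex and $\sum_i(p_i+q_i)$ is $L$-smooth. Apply Theorem 2 to the losses $p_i(w)+q_i(w')$ on $\mathbb R^{2d}$, with both radii multiplied by $\sqrt2$. Restricting to $w=w'$ gives error $2\epsilon L[w-w_0]$.

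For example, a two-layer network with softplus units and fixed output weights computes $P-Q$, with $P,Q$ convex in the hidden weights. If the loss $l$ is convex, smooth and $1$-Lipschitz, then
$$l(P-Q)+P+Q=\sup_{|\theta|\le1}\big((1+\theta)P+(1-\theta)Q-l^*(\theta)\big)$$
is convex, which gives the required decomposition. Here $L$ is the smoothness of the decomposition, and it may exceed that of $f$.

## 4. Convergence Rate Analysis of COPE

In this section $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w_*$ and $\kappa=L/\mu$. The individual losses need not be strongly convex.

### 4.1 Convergence with the Anchor at the Optimum

**Theorem 3.** *Run COPE with $w_0=w_*$ and $m_*\ge C(d+\tau\kappa\,\ell_*^{11})$. With probability at least $0.9$, it returns at most $m_*$ nonzero weights, $w_*$ minimizes $f_\gamma$, and every $w$ with $r\le\|w-w_*\|\le R$ satisfies*

*(i)* $\ \frac\mu{16}\|w-w_*\|^2\le f_\gamma(w)-f_\gamma(w_*)\le L\|w-w_*\|^2$;

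*(ii)* $\ \big\|w-\frac1{4L}\nabla f_\gamma(w)-w_*\big\|^2\le\big(1-\frac1{64\kappa}\big)\|w-w_*\|^2$.

So every such data set contains a fixed subset of size $\tilde O(d\kappa)$ on which gradient descent moves from distance $R$ to distance $r$ in $O(\kappa\log(R/r))$ epochs. This matches the standard bound for the full data. The target accuracy enters the size only through logarithms.

### 4.2 Convergence with an Arbitrary Anchor

Theorem 3 uses $w_*$ to select the subset. When $w_*$ is unknown, a larger coreset still halves the distance to it.

**Corollary 4.** *Suppose that we know $L$, $\mu$ and a bound $\rho\ge\|w_0-w_*\|$. Using $O(n\log^2n)+\tilde O(d\kappa^4)$ loss and gradient evaluations, selection included, we can find with probability at least $0.9$ a point $w$ with $f(w)-f(w_*)\le\mu\rho^2/8$. In particular, $\|w-w_*\|\le\rho/2$.*

The success probability can be amplified by keeping the best of several runs. Moving the anchor to $w$ and repeating gives linear convergence. When $n\ge d\kappa^4$, each halving costs $\tilde O(n)$ evaluations, compared with the $\tilde O(n\sqrt\kappa)$ bound for accelerated gradient descent. No per-example smoothness constants are needed, unlike in the standard analysis of SVRG (Johnson and Zhang, 2013).

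## 5. Lower Bounds

The next two results apply to every selection method, whatever its running time.

**Theorem 5.** *Let $\epsilon\le c$ and $C\log(1/\epsilon)\le\tau\le d$. There are convex losses on $\mathbb R^d$, with a $1$-smooth sum and $\Phi=\tau$ at $w_0=0$, that have the following property. Every $\gamma\in\mathbb R^n$ with $\max_{\|w\|\le1}\|\nabla f_\gamma(w)-\nabla f(w)\|\le\epsilon$ has at least*
$$c\Big(d+\frac{\tau\min\{\epsilon^{-4},\ \sqrt d\,\epsilon^{-2}\}}{\log^{3/2}(1/\epsilon)}\Big)$$
*nonzero entries.*

Both branches of Theorem 2 are thus tight up to logarithms, even if negative weights are allowed. They meet at $d\approx\epsilon^{-4}$.

**Theorem 6.** *For every $\Gamma\ge1$ there is $c_\Gamma>0$ such that the following holds whenever $\kappa\ge1/c_\Gamma$ and $d\ge(\log\kappa)/c_\Gamma$. There are convex losses on $\mathbb R^d$ whose sum has condition number at most $\kappa$, such that if $\gamma\ge0$ and $a>0$ satisfy*
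$$a\le f_\gamma(w)-f_\gamma(w_*)\le\Gamma\kappa a\qquad\text{for all }\|w-w_*\|=1,$$
*then $|\operatorname{supp}\gamma|\ge c_\Gamma\,d\kappa/\log\kappa$.*

With $\Gamma=16$, this shows that the size in Theorem 3(i) is optimal up to logarithms when $\tau=d$. Sums of quadratic forms, in contrast, need only $O(d)$ terms for every $\kappa$.

## 6. Conclusion

Every smooth sum of convex losses has a gradient coreset whose size is nearly linear in the number of parameters. Random perturbations of the parameters suffice to find one, and the resulting dependence on the accuracy is optimal up to logarithmic factors. These are worst-case results. We have not optimized the logarithms or evaluated COPE empirically, and the guarantees do not cover general deep networks.

## Appendix A. Analysis of One Round

Write $B_\rho$ for the Euclidean ball of radius $\rho$ about the origin. We use two standard facts.

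- **Gaussian concentration.** A $b$-Lipschitz function of $g$ exceeds its median by more than $bt$ with probability at most $e^{-t^2/2}$.
- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $\nu$, the ball $B_1$ can be covered by $\exp\big(C(\mathbb E\nu(g))^2/\delta^2\big)$ sets of $\nu$-diameter at most $\delta$.

In every round $|\Sigma|=O(\ell)$ and $\ell\ge3$, and $R_{7m/8}\le R_m/4$. Since $m$ decreases geometrically, sums over all rounds satisfy
$$\sum\ell^{-2}\le3,\qquad \sum\frac{\ell^{10}}m\le C\frac{\ell_*^{10}}{m_*},\qquad\sum\frac{\ell^5}{\sqrt m}\le C\frac{\ell_*^5}{\sqrt{m_*}}. \tag{3}$$

A round *fails* if one of the probabilistic conclusions used below fails in it. We choose constants so that each round is the first to fail with probability at most $1/(30\ell^2)$. By (3), no round fails with probability at least $0.9$.

**Lemma 7.** *Let $E\subseteq\{x\in\mathbb R^I:\sum_ix_i=0\}$ be a subspace of codimension at most $|I|/8$ in $\mathbb R^I$. There is a random $x\in E\cap[-1,1]^I$ with $\mathbb Ex=0$ and*
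$$\mathbb Ee^{\langle a,x\rangle}\le e^{16k\|a\|^2}\quad\text{for all }a .$$
*With probability at least $1-2^{-k}$, at least $|I|/4$ of its coordinates equal $-1$.*

*Proof.* Let $p=|I|$ and start at $x=0$. Call a coordinate *frozen* if it equals $\pm1$. While fewer than $3p/4$ coordinates are frozen, repeat the following step, at most $8pk$ times.

The vectors in $E$ that vanish on the frozen coordinates form a space of dimension at least $p/8$. Let $\xi$ be the sum of an orthonormal basis of this space, with independent random signs. Let $\lambda\le2/\sqrt p$ be maximal such that both $x\pm\lambda\xi$ lie in the cube. Move to $x+\lambda\xi$.

Each step is symmetric, so $\mathbb Ex=0$. Conditionally on the past,
$$\mathbb Ee^{\lambda\langle a,\xi\rangle}\le\mathbb E\cosh\big(2\langle a,\xi\rangle/\sqrt p\big)\le e^{2\|a\|^2/p}.$$
Multiplying over the steps gives the moment bound.

Now consider $\|x\|^2$ plus the number of frozen coordinates. This quantity is at most $2p$. Condition on the pair $\pm\xi$. If $\lambda=2/\sqrt p$, then $\|x\|^2$ grows by at least $1/2$ in expectation. Otherwise one of the two signs freezes a new coordinate, and $\|x\|^2$ does not decrease in expectation. Hence the expected number of remaining steps is at most $4p$ from any state, and each block of $8p$ steps finishes with probability at least $1/2$.

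When the walk finishes, at most $p/4$ coordinates are not frozen. Since $\sum_ix_i=0$, at least $p/4$ coordinates equal $-1$. ∎

Step 4 imposes $d+1\le|I|/8$ constraints, so the lemma applies. By induction, the support has size at most $m$ before round $m$ and at most $7m/8$ after it. The weights stay nonnegative, $\nabla f_\gamma(w_0)$ is constant, and $\mathbb E\gamma_i=1$ at all times.

For the rest of this appendix, fix a round and put $\phi_i=\gamma_iD_i$, using the weights at its start.

**Lemma 8.** *Let $s=C\ell^4\Phi/m$. Unless this round or an earlier one fails,*
$$\mathbb P_g\big(\phi_i(\sigma g)\le s\sigma^2\big)\ge3/4\qquad\text{for all }i\in I,\ \sigma\in\Sigma. \tag{4}$$

*Proof.* All $k$ values $\phi_i(\sigma g_j)$ lie strictly below the $3/4$-quantile of $\phi_i(\sigma g)$ with probability at most $(3/4)^k$. Take a union bound over the at most $m|\Sigma|$ pairs $(i,\sigma)$. Except with probability $c/\ell^2$, each such quantile is at most $s_i\sigma^2$.

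Since $\mathbb E\gamma_i=1$, we have $\mathbb E\sum_is_i\le k|\Sigma|\Phi/2$. By Markov's inequality, $\sum_is_i\le C\ell^4\Phi$ except with probability $c/\ell^2$. At least $3m/8$ scores are at least $\max_{i\in I}s_i$, so this maximum is at most $s$. ∎

Define
$$\phi(u)=(\phi_i(u))_{i\in I},\qquad A(u)=\sum_{i\in I}\langle\nabla\phi_i(u),u\rangle .$$
Every term $\langle\nabla D_i(u),u\rangle$ is nonnegative, so $0\le A(u)\le\langle\nabla D_\gamma(u),u\rangle$.

**Lemma 9.** *Assume (4). There is a seminorm $\nu$ with $\nu(y)\le3\|y\|$ and $\mathbb E\nu(g)\le C\sqrt\ell$ such that, for $r\le\rho\le2R_m$ and $u,u'\in B_\rho$,*
$$\|\phi(u)-\phi(u')\|_\infty\le8s\rho\,\nu(u-u'), \tag{5}$$
$$\|\phi(u)-\phi(u')\|_2^2\le4s\big(A(u)+A(u')+2sr^2\big)\,\nu(u-u')^2. \tag{6}$$
*Moreover, $A(u)\le24ms\rho^2$.*

*Proof.* Let $\phi_i^*$ be the convex conjugate of $\phi_i$. It is nonnegative and vanishes at $0$. Set
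$$K_{i\sigma}=\{p:\phi_i^*(p)\le s\sigma^2\},\qquad \nu(y)=\max_{i\in I,\,\sigma\in\Sigma}\ \sup_{p\in K_{i\sigma}}\frac{|\langle p,y\rangle|}{s\sigma}.$$

For $p\in K_{i\sigma}$, Fenchel's inequality gives $\langle p,\sigma g\rangle\le\phi_i(\sigma g)+s\sigma^2$. By (4),
$$\sup_{p\in K_{i\sigma}}\langle p,g\rangle\le2s\sigma\quad\text{with probability at least }3/4 .$$
The $3/4$-quantile of a standard normal variable exceeds $2/3$, so every $p\in K_{i\sigma}$ has $\|p\|\le3s\sigma$. The supremum is therefore a $3s\sigma$-Lipschitz function of $g$ with median at most $2s\sigma$. Concentration and a union bound over $i$, $\sigma$ and the sign give $\mathbb E\nu(g)\le C\sqrt\ell$.

Next, we claim that $p=\nabla\phi_i(u)$ lies in $K_{i\sigma}$ whenever $\|u\|\le\sigma/4$. If it did not, then $\theta=s\sigma^2/\phi_i^*(p)$ would be less than $1$, and convexity would give $\theta p\in K_{i\sigma}$. Hence $\|p\|\le3\phi_i^*(p)/\sigma$, which leads to the contradiction
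$$\phi_i^*(p)=\langle p,u\rangle-\phi_i(u)\le\tfrac34\phi_i^*(p).$$

By convexity, $\phi_i(u)-\phi_i(u')$ lies between $\langle\nabla\phi_i(u'),u-u'\rangle$ and $\langle\nabla\phi_i(u),u-u'\rangle$. Applying the claim with $\sigma\in[4\rho,8\rho)$ proves (5) and the bound on $A(u)$.

For (6), let $\sigma_i(u)$ be the least $\sigma\in\Sigma$ with $\nabla\phi_i(u)\in K_{i\sigma}$. Either $\sigma_i(u)<2r/m$, or
$$s\sigma_i(u)^2\le4\phi_i^*(\nabla\phi_i(u))\le4\langle\nabla\phi_i(u),u\rangle .$$
Thus $\sum_is\sigma_i(u)^2\le4(A(u)+sr^2)$. Finally, square and sum the inequalities
$$|\phi_i(u)-\phi_i(u')|\le s\max\{\sigma_i(u),\sigma_i(u')\}\,\nu(u-u').\qquad∎$$

**Lemma 10.** *Let $\mathcal A\subseteq\mathbb R^I$ consist of vectors of norm at most $b$, and let $\Lambda\ge\ell$. Suppose that for each $t\in[m^{-1/2},1]$, the set $\mathcal A$ has a Euclidean $tb$-net of size at most $e^{\Lambda/t^2}$. Then the vector $x$ of Lemma 7 satisfies*
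$$\sup_{a\in\mathcal A}|\langle x,a\rangle|\le C\ell^{3/2}\,b\sqrt\Lambda,$$
*except with probability $e^{-C'\ell}$. Here $C'$ can be made arbitrarily large by increasing $C$.*

*Proof.* Starting from $0$, approximate $a$ successively in the nets with $t=2^{-j}\ge m^{-1/2}$. At level $j$ there are at most $e^{2\Lambda4^j}$ possible increments, each of length at most $3b2^{-j}$. By the moment bound of Lemma 7, all of them have inner product with $x$ at most $Cb\sqrt{\ell\Lambda}$ in absolute value, except with probability $e^{-2C'\Lambda4^j}$. There are $O(\ell)$ levels. The final remainder has length at most $2b/\sqrt m$, and it contributes at most $2b$ because $\|x\|\le\sqrt m$. ∎

## Appendix B. Bounds on the Estimation Error

A round changes $D_\gamma$ by the function $h(u)=\langle x,\phi(u)\rangle$.

### Proof of Theorem 1

**One round.** For integers $j,j'\ge0$, let $\rho=2^jr\le2R_m$ and $a=2^{j'}s\rho^2\le48ms\rho^2$. There are $O(\ell^2)$ such pairs. On the set $\{u\in B_\rho:A(u)\le a\}$, which contains $0$, inequality (6) gives
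$$\|\phi(u)-\phi(u')\|_2\le4\sqrt{sa}\,\nu(u-u').$$
By the dual Sudakov inequality, the image of this set under $\phi$ satisfies Lemma 10 with $b=12\rho\sqrt{sa}$ and $\Lambda=C\ell$.

Take a union bound over the pairs. For each $u\in B_{R_m}$, use the smallest admissible $\rho$ and then the smallest admissible $a$. This gives
$$|h(u)|\le C\ell^2\sqrt s\,[u]\sqrt{A(u)+s[u]^2}.$$
By the AM–GM inequality,
$$|h(u)|\le\theta_mA(u)+b_m[u]^2,\qquad\theta_m=\frac{\alpha\eta}{24\ell^2},\quad b_m=\frac{C\ell^{10}\Phi}{\alpha\eta m}. \tag{7}$$
By (3) and the budget, $\sum\theta_m\le\alpha\eta/8$ and $\sum b_m\le\beta/2$.

**An invariant.** Let $\lambda$ be the product of the factors $1+\theta_{m'}$ over earlier rounds, and let $\bar b$ be the sum of the $b_{m'}$ over those rounds. We claim that before round $m$,
$$D_\gamma(u)\le D(\lambda u)+\lambda^2\bar b\,[u]^2\qquad\text{on }B_{R_m}.$$
This holds initially. By (7) and convexity,
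$$D_\gamma(u)+h(u)\le D_\gamma\big((1+\theta_m)u\big)+b_m[u]^2 ,$$
so the claim passes to the next round on $B_{R_m/4}$.

**Summing the errors.** We have $\lambda\le1+\alpha/4$, and $D$ is nondecreasing along rays. For $\|u\|\le4R$, convexity and the invariant give
$$A(u)\le\frac2\alpha D_\gamma\big((1+\tfrac\alpha2)u\big)\le\frac2\alpha\Big(D\big((1+\alpha)u\big)+2\beta[u]^2\Big).$$
Summing (7) over the rounds bounds the total error by $\frac\eta4D((1+\alpha)u)+\beta[u]^2$. ∎

### Proof of Theorem 2

Normalize $L=1$. We prove error $3\epsilon[u]$ when $\epsilon\le1/2$ is a power of two. Rescaling $\epsilon$ then gives the theorem.

**Reduction to finite differences.** Let $\Delta=D_\gamma-D$, so that $\nabla\Delta(u)=\nabla f_\gamma(w_0+u)-\nabla f(w_0+u)$. It suffices to show that for each $\rho=2^jr\le2R$ with $j\ge0$,
$$|\Delta(u+\epsilon\rho v)-\Delta(u)|\le\epsilon^2\rho^2\qquad\text{for all }u\in B_\rho,\ v\in B_1. \tag{8}$$
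Indeed, convexity of $D_\gamma$ and smoothness of $D$ then give
$$\langle\nabla D_\gamma(u),v\rangle\le\frac{D_\gamma(u+\epsilon\rho v)-D_\gamma(u)}{\epsilon\rho}\le\langle\nabla D(u),v\rangle+\tfrac32\epsilon\rho ,$$
and we may choose $\rho<2[u]$.

**The $\epsilon^{-4}$ bound.** Apply Theorem 1 with $\alpha=1$ and $\eta=\beta=\epsilon^2/24$. Then $|\Delta|\le\epsilon^2\rho^2/2$ on $B_{2\rho}$, which implies (8).

**The $\sqrt d\,\epsilon^{-2}$ bound.** The budget ensures that $s\le1$ and $\log(1/\epsilon)\le\ell$ in every round. Suppose that before round $m$, inequality (8) holds at all radii $2^jr\le R_m$. We show that at all radii $\rho=2^jr\le R_m/4$,
$$|h(u+\epsilon\rho v)-h(u)|\le C\ell^3d^{1/4}\sqrt s\cdot\epsilon\rho^2\qquad\text{for all }u\in B_\rho,\ v\in B_1. \tag{9}$$
By (3), the factors $C\ell^3d^{1/4}\sqrt s$ sum over the rounds to at most $C\ell_*^5(\tau\sqrt d/m_*)^{1/2}\le\epsilon$. So (9) completes the induction and the proof.

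Rescale so that $\rho=1$, by replacing each function $F(u)$ with $F(\rho u)/\rho^2$. This leaves $s$ unchanged and makes $r\le1$.

By (8) at radius $4$, the function $\Delta$ changes by at most $16\epsilon^2$ along any step of length at most $4\epsilon$ that starts in $B_4$. This has two consequences. First, $D_\gamma\le24$ on $B_4$, so $A(z)\le D_\gamma(2z)\le24$ on $B_2$. Second, for $u,v\in B_1$ and every power of two $\lambda\in[\epsilon,1/2]$,
$$D_\gamma(u+2\lambda v)-2D_\gamma(u+\lambda v)+D_\gamma(u)\le\lambda^2+32\epsilon\lambda\le33\lambda^2. \tag{10}$$

Put $a(u,v)=(\phi(u+\epsilon v)-\phi(u))/\epsilon$. By (6), $\|a(u,v)\|_2\le C\sqrt s$. Now let $u,u',v,v'\in B_1$ satisfy $\nu(u-u')\le\delta$ and $\nu(v-v')\le\delta$, where $\delta\le1$. By (6) again,
$$\|a(u',v)-a(u',v')\|_2\le C\sqrt s\,\delta .$$

To compare $u$ with $u'$, define
$$q(\lambda)=\frac{\phi(u+\lambda v)-\phi(u)}\lambda-\frac{\phi(u'+\lambda v)-\phi(u')}\lambda .$$
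Inequality (5) gives $\|q(\lambda)\|_\infty\le Cs\delta/\lambda$.

The vector $2\lambda\,(q(2\lambda)-q(\lambda))$ is the second difference of $\phi$ at $u$ minus its second difference at $u'$. By convexity, each of these has nonnegative coordinates, whose sum is bounded by (10). Hence $\|q(2\lambda)-q(\lambda)\|_1\le33\lambda$, and
$$\|q(2\lambda)-q(\lambda)\|_2^2\le\|q(2\lambda)-q(\lambda)\|_1\,\|q(2\lambda)-q(\lambda)\|_\infty\le Cs\delta .$$
Also $\|q(1)\|_2\le C\sqrt s\,\delta$ by (6). Summing over the $\log_2(1/\epsilon)$ dyadic values of $\lambda$ bounds $\|q(\epsilon)\|_2$. We obtain
$$\|a(u,v)-a(u',v')\|_2\le C\ell\sqrt{s\delta}. \tag{11}$$

For $\delta\in[1/m,1]$, cover $B_1$ by sets of $\nu$-diameter at most $\delta$. By the dual Sudakov inequality and the volume bound, the logarithm of the number of sets can be taken to be at most
$$C\min\{\ell/\delta^2,\ d\log(C/\delta)\}\le C\ell\sqrt d/\delta .$$
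By (11) with $\delta=t^2$, the set $\{a(u,v):u,v\in B_1\}$ satisfies Lemma 10 with $b=C\ell\sqrt s$ and $\Lambda=C\ell\sqrt d$. A union bound over the $O(\ell)$ radii gives (9). ∎

## Appendix C. Convergence Rate Analysis

### Proof of Theorem 3

Let $K=\lceil\log_2(4\kappa)\rceil$. Apply Theorem 1 with $\alpha=2^{1/K}-1$, $\eta=1/8$ and $\beta=\mu/32$. The budget suffices because $1/\alpha=O(\ell_*)$. Since $\nabla f_\gamma(w_*)=0$, the point $w_*$ minimizes $f_\gamma$, and $D_\gamma(u)=f_\gamma(w_*+u)-f_\gamma(w_*)$.

(i) On $B_{4R}$ we have
$$D_\gamma(y)\le\tfrac34L\|y\|^2+\beta[y]^2, \tag{12}$$
which gives the upper bound.

For the lower bound, fix $r\le\|u\|\le R$ and set $u_j=(1+\alpha)^ju/2$, so that $u_K=u$. Since $D(u)/D(u/2)\le4\kappa\le2^K$, some $j<K$ has $D(u_{j+1})\le2D(u_j)$. For this $j$,
$$D_\gamma(u)\ge D_\gamma(u_j)\ge\tfrac34D(u_j)-\beta\|u\|^2\ge\tfrac\mu{16}\|u\|^2 .$$

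(ii) Let $p=\nabla D_\gamma(u)$. By convexity, $\langle p,u\rangle\ge D_\gamma(u)\ge\mu\|u\|^2/16$. We combine (12) with
$$D_\gamma(y)\ge D_\gamma(u)+\langle p,y-u\rangle$$
at two points. The choice $y=u+\|u\|p/\|p\|$ gives $\|p\|\le4L\|u\|$. So $y=p/(2L)$ also lies in $B_{4R}$, and this choice gives
$$\frac{\|p\|^2}{4L}\le\langle p,u\rangle-D_\gamma(u)+\beta r^2\le\langle p,u\rangle .$$
Therefore
$$\Big\|u-\frac p{4L}\Big\|^2\le\|u\|^2-\frac{\langle p,u\rangle}{4L}\le\Big(1-\frac1{64\kappa}\Big)\|u\|^2.\qquad∎$$

### Proof of Corollary 4

Apply Theorem 1 with $r=R=\rho$, $\alpha=1$, $\eta=1/(1024\kappa)$ and $\beta=\mu/512$. The coreset has size $\tilde O(d\kappa^2)$. On $w_0+B_{2\rho}$, the function $f_\gamma-f$ is within $\mu\rho^2/64$ of a constant.

It follows from convexity that $f_\gamma$ is $O(L\rho)$-Lipschitz on $w_0+B_\rho$, and this ball contains $w_*$. The projected subgradient method minimizes $f_\gamma$ there to accuracy $\mu\rho^2/64$ in $O(\kappa^2)$ passes over the coreset. Its output satisfies $f(w)-f(w_*)\le3\mu\rho^2/64$. ∎

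## Appendix D. Hard Instances

### Proof of Theorem 5

The $d$ linear losses $f_i(w)=w_i$ must all be kept. It therefore suffices to prove the second term of the bound.

**Construction.** Let $q=\lceil C\log(1/\epsilon)\rceil$. Take integers $J\le P$, with $P$ larger than a suitable constant, and a power of two $M\le\epsilon^{-2}$. Put $\delta=P^{-1/2}$.

Let $Z$ be the $M\times2M$ matrix formed by the columns of a Hadamard matrix and their negatives. By Parseval's identity,
$$\max_z\sum_ix_iZ_{iz}\ge\|x\|_2\qquad\text{for all }x\in\mathbb R^M. \tag{13}$$

Choose $y_1,\dots,y_{2M}\in\mathbb R^q$ of norm $1/2$, with first coordinate zero and pairwise distances at least $1/4$. Let $b(y)$ be the first coordinate of $y$ times a smooth radial cutoff that equals $1$ near $0$ and vanishes outside $B_{1/8}$. Let $\chi$ be a smooth radial cutoff on $\mathbb R^J$ that equals $1$ on $B_1$ and vanishes outside $B_2$. For $i\le M$, define
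$$H(t,y)=\sqrt{1+\|t\|^2+\|y\|^2},\qquad h_i(t,y)=H(t,y)+c_0\,\chi(t)\sum_zZ_{iz}\,b(y-y_z).$$
We have $H^{-3}\mathrm{Id}\preceq\nabla^2H\preceq H^{-1}\mathrm{Id}$, and the bumps have disjoint supports in a bounded region. So for a small absolute constant $c_0$,
$$0\le h_i\le2H,\qquad\|\nabla h_i\|\le2,\qquad0\preceq\nabla^2h_i\preceq2H^{-1}\mathrm{Id}.$$

Fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi'=1$ on $[1/2,\infty)$. The parameters are $w=(t,u_1,\dots,u_P)\in\mathbb R^J\times(\mathbb R^q)^P$. For $k\le J$, $j\le P$ and $i\le M$, set
$$f_{kji}(w)=\frac1{PM}\,\psi\big(t_k+\delta\,h_i(t,Y_{kj})\big),\qquad Y_{kj}=\sqrt P\,u_j+P^{1/4}\big(t_k-\tfrac12\big)e_1 .$$
These losses are convex. We call the $PM$ losses with a given $k$ a *group*.

**The sum is smooth.** Along a direction $\dot w=(\dot t,\dot u)$, put $\zeta=(\dot t,\dot Y_{kj})$. Then
$$\|\zeta\|^2\le\|\dot t\|^2+2P\|\dot u_j\|^2+2\sqrt P\,\dot t_k^2 .$$
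The second derivative of $PMf_{kji}$ in this direction is at most $C\dot t_k^2+C\omega\|\zeta\|^2$, where $\omega=\delta^2+\delta\psi'/H\le2\delta$.

If $\psi'>0$, then $t_k>1/8$ or $H>1/(16\delta)$. Therefore
$$\omega\le\omega_k:=17\delta^2+\frac{\delta\,\mathbf 1[t_k>1/8]}{\sqrt{1+\|t\|^2}},\qquad\sum_k\omega_k\le17J\delta^2+8\delta\sqrt J\le25 .$$
Using $\omega\sqrt P\le2$, the second derivative is at most
$$C\dot t_k^2+C\omega_k\big(\|\dot t\|^2+P\|\dot u_j\|^2\big).$$
Averaging over $i,j$ and summing over $k$ shows that $f$ is $C$-smooth.

**The effective rank is small.** At $w=0$, every argument of $\psi$ is below $1/4$, so $D=f$. Moving to $w=\sigma g$ changes each argument by a random amount whose second moment is at most $C\sigma^2(1+\delta^2J+q)$. Since $\psi(a)\le C(a-1/4)_+^2$, we get $\mathbb ED(\sigma g)\le CJq\sigma^2$.

**Half of every group is needed.** Suppose that $\gamma$ vanishes on at least half of group $k$. Put $x_{ji}=\gamma_{kji}-1$. For any indices $z_1,\dots,z_P$, consider the point
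$$t=e_k/2,\qquad u_j=y_{z_j}/\sqrt P ,$$
which lies in the unit ball.

For the other groups, the argument of $\psi$ is at most $CP^{-1/4}<1/4$, so their gradients vanish. For group $k$ we have $\psi'=1$, and
$$\frac{\partial f_{kji}}{\partial t_k}=\frac{a_0+c_0P^{-1/4}Z_{iz_j}}{PM}.$$
Here $a_0$ does not depend on $i$, $j$ or $z_j$, because the $y_z$ have equal norms and first coordinate zero.

First choose each $z_j$ to attain (13) for the vector $x_j=(x_{ji})_i$. Then choose the opposite columns. The term containing $a_0$ is the same at both points. So at one of them, the gradient error is at least
$$\frac{c_0P^{-1/4}}{PM}\sum_j\|x_j\|_2\ \ge\ \frac{c_0P^{-1/4}}{PM^{3/2}}\sum_j\|x_j\|_1\ \ge\ \frac{c_0}{2P^{1/4}\sqrt M}.$$
Divide all losses by a constant so that $f$ is $1$-smooth. The error is then at least $c_1P^{-1/4}M^{-1/2}$, for an absolute constant $c_1\le1$.

**Choice of parameters.** Let
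$$X=\Big(\frac{c_1}{2\epsilon}\Big)^2,\qquad P=\Big\lfloor\min\Big\{X^2,\frac d{q+1}\Big\}\Big\rfloor ,$$
and let $M$ be the largest power of two not exceeding $X/\sqrt P$. The hypotheses make $P$ large enough. The error above is at least $2\epsilon$, so each group must retain at least $PM/2\ge X\sqrt P/4$ losses.

Let $J_*=\lfloor c\tau/q\rfloor\ge1$. If $J_*\le P$, use one copy of the construction with $J=J_*$. Otherwise use $\lfloor J_*/P\rfloor$ copies with $J=P$, on disjoint coordinates. In both cases at most $d$ coordinates are used, the sum is $1$-smooth, $\Phi=\tau$ is valid, and there are at least $J_*/2$ groups. The support therefore has size at least $J_*X\sqrt P/8$, which gives the stated bound. ∎

### Proof of Theorem 6

Let $b=1/(10\Gamma)$ and $N=\lfloor\kappa/2\rfloor$. In dimension $q=O(b^{-6}\log N)$, random choice gives unit vectors $a_1,\dots,a_N$ with $|\langle a_i,a_j\rangle|\le b^3/20$ for $i\ne j$. Put
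$$p_i(y)=(\langle a_i,y\rangle-b)_+^2,\qquad p=\sum_ip_i .$$

Any $k\le20/b^2$ of these vectors have a Gram matrix of norm at most $1+b$. If all $k$ corresponding losses are positive at some point of $B_3$, then $kb^2\le9(1+b)\le18$. So at most $18/b^2$ losses are positive at any point of $B_3$. Consequently $0\preceq\nabla^2p\preceq2(1+b)\mathrm{Id}$ almost everywhere on $B_3$.

Let $\chi$ be a smooth radial cutoff that equals $1$ on $B_2$ and vanishes outside $B_3$. Since $p$ and $\nabla p$ vanish at $0$, the Hessian of $\chi p$ is bounded by an absolute constant. On $\mathbb R^q\times\mathbb R$, define
$$p_0(y,z)=\|y\|^2-(1-b)\chi(y)p(y)+C(\|y\|-1)_+^2+Nz^2 .$$
For $\|y\|\le2$, its Hessian is nonnegative because $(1-b)(1+b)\le1$. For $\|y\|\ge2$, the Hessian of the third term is at least $C\,\mathrm{Id}$ in $y$, which dominates that of the second. So $p_0$ is convex.

The same two cases show that $p_0+p$ is $2$-strongly convex. It is $(2N+C)$-smooth and is minimized at $0$. Its condition number is therefore at most $\kappa$.

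Suppose that $\gamma_i=0$ for some $i\ge1$. Since $p_j(a_i)=0$ for all other $j\ge1$,
$$f_\gamma(a_i,0)=\gamma_0\big(1-(1-b)^3\big)\le3b\gamma_0,\qquad f_\gamma(0,1)=N\gamma_0,\qquad f_\gamma(0,0)=0 .$$
Because $N/(3b)>\Gamma\kappa$, no $a>0$ satisfies the inequalities in the theorem. Hence all of $p_1,\dots,p_N$ must be kept.

Finally, take $\lfloor d/(q+1)\rfloor$ copies on disjoint coordinates, and add one loss equal to the squared norm of the remaining coordinates. The argument applies to each copy, so at least $N\lfloor d/(q+1)\rfloor\ge c_\Gamma\,d\kappa/\log\kappa$ losses must be kept. ∎
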